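# Percentile Criterion Optimization with Correlated Posteriors: Only the Horizon Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

The percentile criterion asks for a policy whose return is high under most models in a Bayesian posterior. When transition probabilities are correlated, existing dynamic programming methods obtain this guarantee from a union bound over states or from a credible region. Their conservativeness therefore grows with the number of states or parameters. We show that neither dependence is necessary. For every jointly log-concave posterior, on any state space and at any sample size, ambiguity sets with a radius of $\tilde O(\sqrt H)$ standard deviations suffice, where $H$ is the effective horizon. The resulting policy is within $\tilde O(H^{3/2}\sigma_{\max})$ of the optimal percentile, where $\sigma_{\max}$ is the largest posterior standard deviation of a Bellman update. The radius is optimal up to logarithmic factors. So is the loss: finding a Markov policy with loss below $H^{3/2}\sigma_{\max}/24$ is NP-hard, even given the full joint posterior. The proof treats a trajectory as a stochastic localization of the posterior.

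## 1 Introduction

Offline reinforcement learning (RL) must choose a policy from a fixed dataset, which rarely determines the transition probabilities. The *percentile criterion* [2] accounts for the remaining uncertainty by maximizing a return that is attained with posterior probability $1-\delta$. Optimizing it is NP-hard, so it is usually approximated by a robust Markov decision process (RMDP).

Lobo et al. [1] showed that the ambiguity sets of this RMDP need not be credible regions. Their Value-at-Risk (VaR) Bellman operator replaces each Bellman update by its posterior $\alpha$-quantile. With $S$ states, a union bound shows that $\alpha=\delta/S$ is safe, and the asymptotic loss is $O(H\sigma_{\max}\sqrt{\ln(S/\delta)})$. They identify the neglect of correlations across states and actions as their main limitation. They also leave a Conditional VaR (CVaR) operator and continuous domains to future work.

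These issues are connected. A model of a large domain shares parameters between states, so its posterior is correlated. Under such a posterior, an error in one transition can steer the agent towards exactly those states where the Bellman update is overestimated. The union bound controls this selection effect, but it is vacuous for infinite state spaces. A credible ellipsoid for the $d$ parameters also controls it, but has a radius of order $\sqrt d$.

**Our Contributions.** We address two questions: a) *How large must ambiguity sets be when the posterior is correlated?* b) *Can a tractable method do better by using the correlations?* We answer both, up to logarithmic factors, for jointly log-concave posteriors.

We first show that the VaR and CVaR Bellman operators are safe at a level that does not depend on $S$ or $d$ (Proposition 3.1). Our main result is that ellipsoids of radius $\tilde O(\sqrt H)$ give a percentile guarantee with loss $\tilde O(H^{3/2}\sigma_{\max})$ (Theorems 3.2 and 3.3). It rests on a dimension-free bound on the selection effect (Theorem 3.5). Finally, we show that a radius of order $\sqrt H$ is necessary, and that a loss of order $H^{3/2}\sigma_{\max}$ is unavoidable for polynomial-time algorithms that return Markov policies, unless P = NP (Section 4).

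### 1.1 Related Work

Russel and Petrik [3] and Behzadian et al. [4] tighten Bayesian ambiguity sets for tabular MDPs. Like [1], they divide $\delta$ among the states. Gupta [5] shows that mean–covariance ellipsoids of dimension-free radius suffice for constraints that are concave in the parameter. Our sets have the same shape, but the return of an MDP is not concave in the transition probabilities.

Other work propagates posterior uncertainty under independence assumptions [6], analyzes quantile Bellman operators asymptotically for Dirichlet posteriors [7], or studies dynamic programming for general risk measures of the return [8]. Pessimistic offline RL with linear structure uses confidence sets that grow with the dimension [9, 10]. To our knowledge, no earlier finite-sample guarantee for correlated posteriors has a radius independent of both $S$ and $d$.

Russo and Zou [12] bound selection bias by mutual information. That approach cannot give our radius, as we explain in Section 3.2. We instead borrow from Eldan's stochastic localization [13] and its discrete linear-tilt form [14]. Bounding third moments by a Poincaré inequality and treating directions of large variance separately are ideas from that literature [13, 15]. Our only deep geometric input is Klartag's Poincaré inequality [16]. The hardness proof exploits the forgetfulness of Markov policies, as does [17].

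## 2 Preliminaries

An MDP has a Borel state space $\mathcal S$, a finite set of $A$ actions, known rewards $r(s,a,s')\in[0,1]$, an initial distribution $p_0$, and a discount factor $\gamma\in[0,1)$. We write $H=1/(1-\gamma)$. The letters $C,c$ denote positive universal constants that may change between lines. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Correlated Posteriors.** Unless stated otherwise, we make two assumptions.

1. The posterior $\mu$ of the parameter $\tilde\theta\in\mathbb R^d$ has a log-concave density, with mean $\bar\theta$ and covariance $\Sigma$.
2. The transition density $p_\theta(s'\mid s,a)$ is affine in $\theta$, and is a probability density in $s'$ for every $\theta$ in the support of $\mu$.

For a finite MDP, this covers every jointly log-concave distribution of the transition table. It also covers linear mixture MDPs [11] with a log-concave prior, such as an unknown mixture of simulators with a uniform prior on the weights. Each observed transition multiplies the density by a nonnegative affine function, so the assumptions hold after any dataset.

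**Percentile Criterion.** Let $\rho(\pi,\theta)$ be the expected discounted return of policy $\pi$ in model $\theta$. For $\delta\in(0,1/2)$, the objective is
$$\max_\pi\ \mathrm{VaR}_\delta[\rho(\pi,\tilde\theta)],\qquad \mathrm{VaR}_\delta[X]=\sup\{x:\Pr[X\ge x]\ge1-\delta\}.$$
As in [1], the maximum is over stationary randomized Markov policies. The *loss* of a policy is its gap to this maximum. Our upper bounds also hold against history-dependent policies.

**VaR Bellman Operator.** For a bounded value function $v$, define the Bellman update
$$Q_v(\theta;s,a)=\int p_\theta(s'\mid s,a)\,\big(r(s,a,s')+\gamma v(s')\big)\,ds' .$$
It is affine in $\theta$. The operator of [1] maps $v$ to $\max_a\mathrm{VaR}_\alpha[Q_v(\tilde\theta;s,a)]$. The CVaR operator uses the mean of the lowest $\alpha$-fraction of outcomes instead. Both are $\gamma$-contractions.

The following example shows that some assumption on the posterior is needed to improve on the union bound.

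**Example 2.1.** Let $\tilde J$ be uniform on $\{1,\dots,m\}$. The initial state leads to state $\tilde J$. From state $j$, the episode ends with reward $0$ if $j=\tilde J$ and reward $1$ otherwise. The return is always $0$. Yet each state is bad with probability only $1/m$, so the VaR operator reports a return of $\gamma$ whenever $\alpha\ge1/m$.

## 3 Dimension-Free Framework

For each operator below, $\hat v$ is its fixed point, $\hat\pi$ is a greedy policy, and $\hat\rho=\mathbb E_{s\sim p_0}[\hat v(s)]$. We begin with the unmodified operator of [1].

**Proposition 3.1 (VaR without a Union Bound).** *For the VaR and CVaR Bellman operators at level $\alpha$,*
$$\mathbb E\big[(\hat\rho-\rho(\hat\pi,\tilde\theta))_+\big]\le H^2\alpha^{1/H}.$$
*In particular, for $\varepsilon\in(0,1]$, the level $\alpha=(\delta\varepsilon/H^2)^H$ gives $\Pr[\rho(\hat\pi,\tilde\theta)\ge\hat\rho-\varepsilon]\ge1-\delta$.*

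Proposition 3.1 replaces $\ln S$ by $\tilde O(H)$. However, log-concave posteriors can have exponential tails, and then this quantile lies $\tilde\Theta(H)$ standard deviations below the mean. We now show that $\tilde O(\sqrt H)$ always suffices.

For a radius $\beta>0$, define
$$\mathcal P^\beta_{s,a}=\big\{p_\theta(\cdot\mid s,a):|\Sigma^{-1/2}(\theta-\bar\theta)|\le\beta\big\}\cap\Delta(\mathcal S),$$
$$(\mathcal T_\beta v)(s)=\max_a\min_{p\in\mathcal P^\beta_{s,a}}\int p(s')\big(r(s,a,s')+\gamma v(s')\big)\,ds',$$
where $\Delta(\mathcal S)$ is the set of probability distributions. This is an SA-rectangular robust Bellman operator, so it is a monotone $\gamma$-contraction. Each set depends only on the mean and covariance of its own transition probabilities.

From now on, $\hat v,\hat\pi,\hat\rho$ refer to $\mathcal T_\beta$. Let $\sigma(s,a)$ be the posterior standard deviation of $Q_{\hat v}(\tilde\theta;s,a)$, and let $\sigma_{\max}=\sup_{s,a}\sigma(s,a)$. For a tolerance $\varepsilon\in(0,1]$, set
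$$L=\ln\frac{2H}{\delta\varepsilon},\qquad \beta=C_0\sqrt H\,L^{5/2},\tag{1}$$
where $C_0$ is a sufficiently large universal constant.

**Theorem 3.2 (Percentile Guarantee).** *With the radius (1),*
$$\Pr\big[\rho(\hat\pi,\tilde\theta)\ge\hat\rho-\varepsilon\sigma_{\max}\big]\ge1-\delta/2 .$$

Theorem 3.2 shows that $\hat\rho-\varepsilon\sigma_{\max}$ is a lower bound on the percentile of $\hat\pi$. It requires no independence, no normal approximation, and no minimum amount of data.

### 3.1 Performance Guarantees

We measure the uncertainty that a policy encounters by
$$U(\pi,\theta)=\mathbb E_{\pi,\theta}\Big[\sum_{t\ge0}\gamma^t\sigma(s_t,a_t)\Big]\le H\sigma_{\max}.$$

**Theorem 3.3 (Performance).** *With the radius (1), every policy $\pi$, possibly history-dependent, satisfies*
$$\mathrm{VaR}_\delta[\rho(\pi,\tilde\theta)]-(\hat\rho-\varepsilon\sigma_{\max})\le 8\beta\,\mathbb E[U(\pi,\tilde\theta)]+2\varepsilon\sigma_{\max}.$$
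*In particular, for $\varepsilon=1$ the loss of $\hat\pi$ is at most $C H^{3/2}\sigma_{\max}\ln^{5/2}(2H/\delta)$.*

The leading term involves only the states and actions visited by the comparison policy, so the data need not cover the whole MDP. A similar bound holds against the optimal policy $\pi^*_\theta$ of the true model, which is the usual benchmark in offline RL.

**Proposition 3.4 (Suboptimality in the True Model).** *Let $b=CH(L+\ln A)^2$. With the radius (1), and with probability at least $1-\delta$,*
$$\rho(\pi^*_{\tilde\theta},\tilde\theta)-\rho(\hat\pi,\tilde\theta)\le(\beta+b)\,U(\pi^*_{\tilde\theta},\tilde\theta)+2\varepsilon\sigma_{\max}.$$

This has the form of the pessimism bound in [9], but its multiplier is independent of the dimension. The probability is over the posterior, so the guarantee is Bayesian.

### 3.2 The Selection Effect

The two theorems follow from a bound on how well a trajectory can find a direction in which the posterior mean is wrong.

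**Theorem 3.5 (Selection Bound).** *Draw $\tilde\theta\sim\mu$, and run any history-dependent policy in model $\tilde\theta$. Let $u\in\mathbb R^d$ be any function of $(s_0,a_0,\dots,s_n,a_n)$ with $u^{\mathsf T}\Sigma u\le1$. Then for all $p\ge2$,*
$$\big\|u^{\mathsf T}(\tilde\theta-\bar\theta)\big\|_p\le C\,p^{3/2}\sqrt{(n+1)\ln(n+2)}.$$

An argument based on information alone cannot prove this. With $n$ bits, one can name the largest of $2^n$ independent exponential coordinates, which exceeds its mean by order $n$. Theorem 3.5 shows that $n$ transitions cannot carry out such a search.

The proof follows the conditional covariance of $\tilde\theta$ along the trajectory and sets aside any direction whose variance has quadrupled. Only $O(n\ln n)$ directions are set aside, however large $d$ is. In the other directions, the conditional mean is a martingale with bounded steps.

### 3.3 Dynamic Programming Algorithm

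For a finite MDP, let $\bar p_{s,a}$ and $\Sigma_{s,a}$ be the posterior mean and covariance of the transition probabilities at $(s,a)$.

**Algorithm 3.1 (Value Iteration).** Start from $v=0$, with accuracy $\eta>0$.

1. For each $(s,a)$, compute
$$q(s,a)=\min\big\{p^{\mathsf T}(r_{s,a}+\gamma v):\ p=\bar p_{s,a}+\Sigma_{s,a}^{1/2}z,\ |z|\le\beta,\ p\ge0\big\}.$$
2. If $|\max_aq(s,a)-v(s)|\le\eta/H$ for all $s$, return $v$ and a policy greedy for $q$.
3. Otherwise set $v(s)\leftarrow\max_aq(s,a)$ and repeat.

Step 1 solves second-order cone programs, and contraction gives termination after $O(H\ln(2+H/\eta))$ iterations. The proofs use the fixed-point property only through the Bellman residual in Lemma A.2. The guarantees therefore hold for the output, with $\sigma$ evaluated at $v$, up to an additive $2\eta$.

## 4 Comparison with Credible Regions and Correlation-Aware Methods

Under a log-concave distribution, the median of a norm is comparable to its root mean square [23]. An ellipsoid $\{|\Sigma^{-1/2}(\theta-\bar\theta)|\le R\}$ with posterior mass at least $1/2$ therefore has $R\ge c\sqrt d$. The radius (1) is smaller by a factor of $\sqrt{d/H}$, up to logarithms.

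We now show that the remaining dependence on $H$ is necessary. Call a method *local* if it sees the posterior only through the distribution of the transition probabilities at each separate state. The VaR and CVaR operators and $\mathcal T_\beta$ are all local.

**Theorem 4.1 (Necessary Radius).** *Let $H\ge C\ln(1/\delta)$. There are finite MDPs, with $\mu$ uniform on a cube and $\sigma_{\max}>0$ arbitrarily small, for which the following hold.*

1. *The operator $\mathcal T_\beta$ with $\beta\le\sqrt H/12$ overestimates its return by at least $H^{3/2}\sigma_{\max}/24$, with probability at least $1-\delta$. So does the VaR operator with $\ln(1/\alpha)\le H/288$.*
2. *Every local rule for choosing a policy, even a history-dependent policy, has loss at least $H^{3/2}\sigma_{\max}/12$ on one of these MDPs.*

An algorithm that sees the joint posterior escapes Theorem 4.1. The next result shows that it meets a computational barrier of the same size.

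**Theorem 4.2 (Hardness of Using Correlations).** *Fix $\delta\in(0,1/2)$ and a rational $\gamma$ with $H\ge C\ln(1/\delta)$. It is NP-hard to find a Markov policy with loss less than $H^{3/2}\sigma_{\max}/24$. This holds for explicitly given finite MDPs with $\mu$ uniform on a cube.*

In both theorems, $\sigma_{\max}$ has the same value for every radius $\beta$. Together with Theorem 3.3, they show that the best worst-case loss achievable in polynomial time is $\tilde\Theta(H^{3/2}\sigma_{\max})$, unless P = NP. An RMDP that ignores all correlations between states attains it.

## 5 Conclusion and Future Work

Our results have several limitations. The constants and logarithmic factors are not optimized, and for small tabular problems the union bound of [1] may give smaller sets. The lower bounds use a number of states exponential in $H$. They are worst-case statements, so correlations may still help on particular instances. Theorem 4.2 does not cover algorithms that return history-dependent policies. We also leave models that are nonlinear in their parameters, and an empirical evaluation, to future work.

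In summary, for jointly log-concave posteriors, the cost of correlation is governed by the horizon. A radius of $\tilde\Theta(\sqrt H)$ is necessary and sufficient on any state space and in any dimension.

## A Additional Theoretical Results

We use the following published results.

- **(F1)** [24] A log-concave measure satisfies $\mu(\lambda K+(1-\lambda)K')\ge\mu(K)^\lambda\mu(K')^{1-\lambda}$ for convex $K,K'$ and $\lambda\in(0,1)$. Its affine images are log-concave.
- **(F2)** [18, 19] Let $X$ be a real log-concave variable. If $\mathbb EX^2\le1$, then $\Pr[|X|>x]\le e^{1-x}$, and hence $\|X\|_p\le Cp$. If $X\ge0$ and $\mathbb EX=1$, then $\mathbb EX^k\le k!$ for integers $k\ge1$.
- **(F3)** [16] If $Y$ is log-concave in $\mathbb R^k$ and $f$ is smooth, then $\operatorname{Var}f(Y)\le C\ln(ek)\,\|\operatorname{Cov}Y\|_{\rm op}\,\mathbb E|\nabla f(Y)|^2$.
- **(F4)** [20] If $M$ is a sum of $n$ martingale differences in a Hilbert space, each of norm at most $b$, then $\Pr[|M|\ge x]\le2e^{-x^2/(2nb^2)}$.

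After an affine change of parameter, we assume $\bar\theta=0$ and $\Sigma=I$, except in the explicit constructions of B.6 and B.7.

Let $\mathcal F_t$ be generated by $(s_0,a_0,\dots,s_t,a_t)$. For a policy that does not depend on $\theta$, Bayes' rule gives the conditional distribution of $\tilde\theta$ given $\mathcal F_t$:
$$\mu_t(d\theta)\ \propto\ \prod_{k<t}p_\theta(s_{k+1}\mid s_k,a_k)\,\mu(d\theta).\tag{2}$$
This distribution is log-concave. Let $G_k$ denote a sum of $k$ independent standard exponential variables. The next lemma adapts a classical comparison with the exponential distribution [19].

**Lemma A.1 (Reweighting).** *Almost surely, for all $x>0$ and all Borel sets $B$ with $\mu(B)\le e^{-x}$, we have $\mu_t(B)\le\Pr[G_{t+1}>x]$.*

*Proof.* The case $t=0$ is immediate. For $t\ge1$, let $g$ be the geometric mean of the $t$ factors in (2). It is nonnegative and concave on the support of $\mu$.

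By (F1), $\psi(y)=-\ln\mu(g\ge y)$ is convex and nondecreasing, with $\psi(0)=0$. Its inverse $h(z)=\sup\{y\ge0:\psi(y)\le z\}$ is therefore nonnegative, concave and nondecreasing. Moreover, $h(G_1)$ has the distribution of $g$ under $\mu$. By rearrangement,
$$\mu_t(B)=\frac{\int_Bg^t\,d\mu}{\int g^t\,d\mu}\le\frac{\mathbb E[h(G_1)^t;\,G_1>x]}{\mathbb E[h(G_1)^t]}.$$
By concavity, $h(z)\le zh(x)/x$ for $z>x$, and $h(z)\ge zh(x)/x$ for $z<x$. Replacing $h$ by this linear function can only increase the ratio. The ratio then equals $\mathbb E[G_1^t;G_1>x]/t!=\Pr[G_{t+1}>x]$. ∎

For any of our operators, write $\hat v(s)=\max_aq(s,a)$, where $q$ is its pessimistic update at the fixed point. Define
$$\xi_t=Q_{\hat v}(\theta;s_t,a_t)-q(s_t,a_t).$$

**Lemma A.2 (Bellman Residuals).** *For every $\theta$ in the support of $\mu$ and every policy $\pi$,*
$$\rho(\pi,\theta)-\hat\rho\le\mathbb E_{\pi,\theta}\sum_{t\ge0}\gamma^t\xi_t,$$
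*with equality for $\pi=\hat\pi$.*

*Proof.* Telescoping gives $\rho(\pi,\theta)-\hat\rho=\mathbb E_{\pi,\theta}\sum_t\gamma^t\big(Q_{\hat v}(\theta;s_t,a_t)-\hat v(s_t)\big)$. Also $\hat v(s_t)\ge q(s_t,a_t)$, with equality for greedy actions. ∎

**Lemma A.3 (One Robust Update).** *For $\mathcal T_\beta$ and each $(s,a)$, there are vectors $u,u'$ of norm at most one such that, on the support of $\mu$,*
$$-\sigma(s,a)\,(u^{\mathsf T}\theta-\beta)_+\ \le\ Q_{\hat v}(\theta;s,a)-q(s,a)\ \le\ \sigma(s,a)\,(u'^{\mathsf T}\theta+\beta).$$

*Proof.* Write $Q_{\hat v}(\theta;s,a)=\bar Q+g^{\mathsf T}\theta$, so that $|g|=\sigma(s,a)$. The case $g=0$ is trivial. The upper bound holds with $u'=g/|g|$, because $q\ge\bar Q-\beta|g|$.

Let $\Theta$ be the closed convex set of parameters for which $p_\theta(\cdot\mid s,a)$ is a distribution. It contains the support of $\mu$, and hence $0$. Let $\theta^\circ$ minimize $g^{\mathsf T}\theta$ over $\theta\in\Theta$ with $|\theta|\le\beta$. Slater's condition holds at $0$. So there is a multiplier $\nu\ge0$, which vanishes unless $|\theta^\circ|=\beta$, such that
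$$(g+\nu\theta^\circ)^{\mathsf T}(\theta-\theta^\circ)\ge0\qquad\text{for all }\theta\in\Theta .$$
With $u=\theta^\circ/\beta$, this gives
$$Q_{\hat v}(\theta;s,a)-q(s,a)=g^{\mathsf T}(\theta-\theta^\circ)\ge\nu\beta\,(\beta-u^{\mathsf T}\theta).$$
Setting $\theta=0$ shows that $\nu\beta^2\le|g|\beta$. Thus $0\le\nu\beta\le\sigma(s,a)$, which proves the lower bound. ∎

## B Proofs

### B.1 Proof of Proposition 3.1

Both $Q_{\hat v}$ and $q$ lie in $[0,H]$, so $\xi_t\ge-H\,\mathbf 1\{\xi_t<0\}$. For each $(s,a)$, the set $\{\theta:Q_{\hat v}(\theta;s,a)<q(s,a)\}$ has $\mu$-measure at most $\alpha$. This also holds for CVaR, which is at most VaR.

Let $J$ be Poisson with mean $\ln(1/\alpha)$. Conditioning on $\mathcal F_t$ and applying Lemma A.1,
$$\Pr[\xi_t<0]\le\Pr[G_{t+1}>\ln(1/\alpha)]=\Pr[J\le t].$$
By Lemma A.2,
$$\mathbb E\big[(\hat\rho-\rho(\hat\pi,\tilde\theta))_+\big]\le H\sum_{t\ge0}\gamma^t\Pr[J\le t]=H^2\,\mathbb E[\gamma^J]=H^2\alpha^{1-\gamma}.$$
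Markov's inequality gives the second claim. ∎

### B.2 Proof of Theorem 3.5

For $n=0$, the claim follows from (F2). Let $n\ge1$, and let $m_t,\Sigma_t$ be the mean and covariance of $\mu_t$. Thus $m_0=0$ and $\Sigma_0=I$.

By (2), $d\mu_t=\ell_t\,d\mu_{t-1}$ for an $\mathcal F_t$-measurable affine function $\ell_t$. This function is nonnegative on the support and has mean one under $\mu_{t-1}$. By (F2),
$$\operatorname{Var}_{\mu_{t-1}}(\ell_t)\le1.\tag{3}$$
Define
$$d_t=\int(\ell_t-1)(\theta-m_{t-1})\,d\mu_{t-1},\qquad D_t=\int(\ell_t-1)(\theta-m_{t-1})(\theta-m_{t-1})^{\mathsf T}d\mu_{t-1}.$$
Both have conditional mean zero given $\mathcal F_{t-1}$, by the tower property. They satisfy
$$m_t=m_{t-1}+d_t,\qquad\Sigma_t=\Sigma_{t-1}+D_t-d_td_t^{\mathsf T}.\tag{4}$$

**Step 1: Setting directions aside.** We define orthogonal projections recursively, starting from $\Pi_0=I$. Let $R_t$ project onto the eigenspaces of $\Pi_{t-1}\Sigma_t\Pi_{t-1}$ with eigenvalues greater than $4$, and put $\Pi_t=\Pi_{t-1}-R_t$.

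These projections are $\mathcal F_t$-measurable, and $\Pi_t\Sigma_t\Pi_t\preceq4I$. The ranges of $R_1,\dots,R_n,\Pi_n$ form an orthogonal decomposition of $\mathbb R^d$. Let $K=\sum_{t\le n}\operatorname{rank}R_t$.

**Step 2: The effect of one transition.** Fix the history up to time $t$. Under $\mu_{t-1}$, the vector $Y=\Pi_{t-1}(\theta-m_{t-1})$ is centered and log-concave, with covariance at most $4I$. By (3) and the Cauchy–Schwarz inequality,
$$|\Pi_{t-1}d_t|=\max_{|e|=1}\operatorname{Cov}(\ell_t,e^{\mathsf T}Y)\le2.\tag{5}$$

Let $B_t=\Pi_{t-1}D_t\Pi_{t-1}$, and let $V$ be a symmetric matrix of rank $k\ge1$. The form $Y^{\mathsf T}VY$ depends only on a $k$-dimensional projection of $Y$. Applying (3), and then (F3) in dimension $k$,
$$\operatorname{tr}(VB_t)^2=\operatorname{Cov}(\ell_t,Y^{\mathsf T}VY)^2\le C\ln(ek)\,\mathbb E|VY|^2\le C\ln(ek)\,\|V\|_F^2.\tag{6}$$
The case $k=1$ gives $\|B_t\|_{\rm op}\le C$.

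Obtain $B_t'$ from $B_t$ by setting to zero every eigenvalue of modulus at most $1/n$. If $B'_t$ has rank $k\ge1$, then (6) with $V=B_t'$ gives
$$k/n^2\le\|B_t'\|_F^2\le C\ln(ek).$$
Hence $k\le Cn^3$, and so $\|B_t'\|_F^2\le C\ln(en)$ in all cases. This is the step that removes the dimension $d$.

**Step 3: Few directions are set aside.** Let $B_t''=B_t'-\mathbb E[B_t'\mid\mathcal F_{t-1}]$. These are martingale differences. Since $\mathbb E[B_t\mid\mathcal F_{t-1}]=0$ and $\|B_t-B_t'\|_{\rm op}\le1/n$, they satisfy
$$\|B_t''\|_F^2\le C\ln(en),\qquad\|B_t-B_t''\|_{\rm op}\le2/n,\qquad B_t''=\Pi_{t-1}B_t''\Pi_{t-1}.$$

Put $M=\sum_{t\le n}B_t''$, and let $e$ be a unit vector in the range of $R_t$. Then $\Pi_{j-1}e=e$ for $j\le t$, and $\Pi_{j-1}e=0$ for $j>t$. Using (4),
$$e^{\mathsf T}Me=\sum_{j\le t}e^{\mathsf T}B_j''e\ \ge\ \sum_{j\le t}e^{\mathsf T}D_je-2\ \ge\ e^{\mathsf T}\Sigma_te-3\ >\ 1 .$$
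There are $K$ orthonormal vectors of this kind, so $K\le\|M\|_F^2$. By (F4),
$$\Pr[K\ge i]\le2e^{-i/\Lambda},\qquad\text{where }\Lambda=Cn\ln(en).\tag{7}$$

**Step 4: Decomposing the parameter.** Summation by parts gives $\sum_{t\le n}\Pi_{t-1}d_t=\sum_{t\le n}R_tm_t+\Pi_nm_n$. Therefore
$$\tilde\theta=\underbrace{\sum_{t\le n}\Pi_{t-1}d_t}_{Z_1}+\underbrace{\Pi_n(\tilde\theta-m_n)}_{Z_2}+\underbrace{\sum_{t\le n}R_t(\tilde\theta-m_t)}_{Z_3}.$$

By (5) and (F4), $\big\||Z_1|\big\|_p\le C\sqrt{pn}$.

Given $\mathcal F_n$, the vector $u$ is fixed, and $u^{\mathsf T}Z_2$ is centered and log-concave with variance at most $4$. By (F2), $\|u^{\mathsf T}Z_2\|_p\le Cp$.

For $Z_3$, choose an $\mathcal F_t$-measurable orthonormal basis of the range of each $R_t$. List these vectors as $e_1,\dots,e_K$ in order of time, and let $\tau_i$ be the time at which $e_i$ appears. Put $X_i=e_i^{\mathsf T}(\tilde\theta-m_{\tau_i})$ for $i\le K$, and $X_i=0$ otherwise. Then $|Z_3|^2=\sum_iX_i^2$.

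The event $\{i\le K,\ \tau_i=t\}$ belongs to $\mathcal F_t$. On this event, given $\mathcal F_t$, the variable $X_i$ is centered and log-concave. By (4), its variance is
$$e_i^{\mathsf T}\Sigma_te_i\le e_i^{\mathsf T}\Sigma_{t-1}e_i+\|B_t\|_{\rm op}\le4+C .$$
Applying (F2) and summing over $t$ gives $\mathbb E|X_i|^p\le(Cp)^p\Pr[K\ge i]$. By the triangle inequality in $L^{p/2}$ and (7),
$$\big\||Z_3|\big\|_p^2\le\sum_{i\ge1}\|X_i\|_p^2\le Cp^2\sum_{i\ge1}e^{-2i/(p\Lambda)}\le Cp^3\Lambda .$$
The theorem follows from $|u^{\mathsf T}\tilde\theta|\le|Z_1|+|u^{\mathsf T}Z_2|+|Z_3|$. ∎

### B.3 Proof of Theorem 3.2

We first record a tail estimate. Suppose that $L\ge1$, $p=2L$, and $\|Z_+\|_p\le N\le Ce^{2L}$. For $b>0$ we have $(Z-b)_+\le Z_+^p/b^{p-1}$. Hence, for a sufficiently large universal $\kappa$,
$$\mathbb E(Z-\kappa N)_+\le N\kappa^{1-p}\le N\kappa^{-L}\le e^{-L}.\tag{8}$$

Fix any policy that does not depend on $\theta$, and any vectors $u(s,a)$ of norm at most one. Let $T$ be an independent time with $\Pr[T=t]=\gamma^t/H$, and let $Z=u(s_T,a_T)^{\mathsf T}\tilde\theta$.

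Take $L$ from (1) and $p=2L$. Then $\|T+1\|_p\le CpH$. Since $\ln(T+2)\le\ln H+(T+2)/H$, we also have $\|\ln(T+2)\|_p\le Cp$. By Theorem 3.5 and the Cauchy–Schwarz inequality,
$$\|Z\|_p\le Cp^{3/2}\,\|T+1\|_p^{1/2}\,\|\ln(T+2)\|_p^{1/2}\le C\sqrt H\,L^{5/2}.$$
The right side is at most $Ce^{2L}$. So (8) applies, and for $C_0$ large enough,
$$\sum_{t\ge0}\gamma^t\,\mathbb E\big(u(s_t,a_t)^{\mathsf T}\tilde\theta-\beta\big)_+=H\,\mathbb E(Z-\beta)_+\le He^{-L}=\frac{\delta\varepsilon}2.\tag{9}$$

Apply (9) to $\hat\pi$ and the vectors $u$ of Lemma A.3. Lemma A.2 then gives
$$\mathbb E\big[(\hat\rho-\rho(\hat\pi,\tilde\theta))_+\big]\le\sigma_{\max}\,\delta\varepsilon/2 .$$
Markov's inequality completes the proof. ∎

### B.4 Proof of Theorem 3.3

The upper bound in Lemma A.3 implies
$$\xi_t\le2\beta\sigma(s_t,a_t)+\sigma_{\max}\big(u'(s_t,a_t)^{\mathsf T}\theta-\beta\big)_+ .$$
Apply Lemma A.2, then (9) for the policy $\pi$ and the vectors $u'$, and then Markov's inequality. With probability at least $1-\delta/2$,
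$$\rho(\pi,\tilde\theta)\le\hat\rho+2\beta U(\pi,\tilde\theta)+\varepsilon\sigma_{\max}.$$
Also, $U(\pi,\tilde\theta)\le4\,\mathbb E[U(\pi,\tilde\theta)]$ with probability at least $3/4$. Both events hold with probability at least $3/4-\delta/2>\delta$. Hence
$$\mathrm{VaR}_\delta[\rho(\pi,\tilde\theta)]\le\hat\rho+8\beta\,\mathbb E[U(\pi,\tilde\theta)]+\varepsilon\sigma_{\max}.$$
This is the first claim. The second follows from Theorem 3.2 and $U\le H\sigma_{\max}$. ∎

### B.5 Proof of Proposition 3.4

Let $Z_t=u'(s_t,a_t)^{\mathsf T}\tilde\theta$, with $u'$ from Lemma A.3. Under the policy that chooses actions uniformly, (F2), Lemma A.1 and a Chernoff bound give
$$\Pr[Z_t>1+x]\le\Pr[G_{t+1}>x]\le2^{t+1}e^{-x/2}.$$
Under $\pi^*_{\tilde\theta}$, the joint distribution of $(\tilde\theta,s_0,a_0,\dots,s_t,a_t)$ has density at most $A^{t+1}$ relative to its distribution under the uniform policy. So under $\pi^*_{\tilde\theta}$, the variable $(Z_t)_+$ is stochastically dominated by $1+2(t+1)\ln(2A)+2G_1$.

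Let $L'=L+\ln A$ and $p=2L'$, and take $T$ as in B.3. Then
$$\|(Z_T)_+\|_p\le CpH\ln(2A)\le CHL'^2\le Ce^{2L'}.$$
By (8) with $L'$ in place of $L$, we get $H\,\mathbb E(Z_T-b)_+\le\delta\varepsilon/2$.

Lemma A.3 gives $\xi_t\le(\beta+b)\sigma(s_t,a_t)+\sigma_{\max}(Z_t-b)_+$. Lemma A.2 holds separately for each $\theta$, so it applies to $\pi^*_\theta$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\rho(\pi^*_{\tilde\theta},\tilde\theta)\le\hat\rho+(\beta+b)U(\pi^*_{\tilde\theta},\tilde\theta)+\varepsilon\sigma_{\max}.$$
A union bound with Theorem 3.2 completes the proof. ∎

### B.6 Proof of Theorem 4.1

Let $n=\lfloor H/2\rfloor-2$ and $W=\gamma^{n+2}H$, and fix a rational $\lambda\in(0,1]$. Bernoulli's inequality gives $W\ge H/2$. The assumption on $H$ ensures that $n\ge\max\{H/3,\ 768,\ 18\ln(1/\delta)\}$.

**Construction.** We use two components, each governed by a vector $x\in[-1,1]^n$.

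- The *coin phase* lasts $n$ steps and has no reward. Step $i$ produces $y_i\in\{\pm1\}$ with probability $(1+y_ix_i)/2$. The state records the outcomes.
- The *payoff phase* lasts forever. Each transition wins with probability $\frac12+\frac{\lambda}{2n}y^{\mathsf T}x$. A win has reward $1$ and a loss has reward $0$. The state records $y$ and the last outcome.

For $j\in\{\pm1\}$, define the MDP $\mathcal M_j$ with $\tilde\theta$ uniform on $[-1,1]^n$. The only decision is an initial action $a\in\{\pm1\}$, which the state remembers. It is followed by a coin phase with vector $\theta$, one idle step, and a payoff phase with vector $ja\theta$.

All transition probabilities are affine in $\theta$. Since $\mathbb E[y\mid\theta]=\theta$,
$$\rho(\pi,\theta)=W\Big(\frac12+j\,\mathbb E_\pi[a]\,\frac{\lambda|\theta|^2}{2n}\Big).\tag{10}$$
The variables $\tilde\theta_i^2$ are independent, lie in $[0,1]$ and have mean $1/3$. By Hoeffding's inequality,
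$$\Pr\big[|\tilde\theta|^2\ge n/6\big]\ge1-e^{-n/18}\ge1-\delta.\tag{11}$$

The winning probability has the same distribution in every payoff state. For either operator, $\hat v$ is therefore constant on the payoff states, and by backward induction it is constant on each earlier layer. Only payoff states then have an uncertain Bellman update, so
$$\sigma_{\max}=\lambda/\sqrt{12n},\qquad\text{and hence}\qquad\lambda\ge2\sqrt H\,\sigma_{\max}.\tag{12}$$

**Part 1.** Take $\mathcal M_1$ and keep only the action $a=-1$. By (10)–(12), with probability at least $1-\delta$ the return is at most $W(\frac12-\sqrt H\sigma_{\max}/6)$.

The operator $\mathcal T_\beta$ reports at least $W(\frac12-\beta\sigma_{\max})$. For $\beta\le\sqrt H/12$, the difference is at least $W\sqrt H\sigma_{\max}/12\ge H^{3/2}\sigma_{\max}/24$.

Since $\mathbb Ee^{z\tilde\theta_i}\le e^{z^2/6}$, the winning probability is sub-Gaussian with variance proxy $\sigma_{\max}^2$. The VaR operator therefore reports at least $W(\frac12-\sqrt{2\ln(1/\alpha)}\,\sigma_{\max})$. The same conclusion follows when $\ln(1/\alpha)\le H/288$.

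**Part 2.** The vectors $\tilde\theta$ and $-\tilde\theta$ have the same distribution. A local rule therefore returns the same policy for $\mathcal M_1$ and $\mathcal M_{-1}$. For one value of $j$, we have $j\,\mathbb E_\pi[a]\le0$, so the return is at most $W/2$ for every $\theta$.

By (10) and (11), the action $a=j$ has percentile at least $W(\frac12+\frac\lambda{12})$. The loss is at least $W\lambda/12\ge H^{3/2}\sigma_{\max}/12$. ∎

### B.7 Proof of Theorem 4.2

We reduce from Label Cover. An instance is a bipartite graph with a map $f_e:[A]\to[A]$ on each edge $e=(u,v)$. Labels $a$ for $u$ and $b$ for $v$ satisfy $e$ if $f_e(a)=b$. For some constant $A$, it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a $1/48$ fraction of the edges [21, 22].

**Construction.** Keep $n,W,\lambda$ from B.6. Let $\tilde\theta=(\tilde\theta^1,\dots,\tilde\theta^A)$ be uniform on $([-1,1]^n)^A$. The MDP proceeds as follows.

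1. The initial state is a left vertex $u$, drawn in proportion to its degree. The agent chooses a label $a$.
2. A uniformly random edge $e=(u,v)$ at $u$ is drawn. The next state records $v$ and $b=f_e(a)$.
3. A coin phase runs with vector $\theta^b$. Its last transition leads to the state $(v,y)$, which does not record $b$.
4. The agent chooses a label $b'$ and moves to a payoff phase with vector $\theta^{b'}$.

The MDP has polynomial size because $n$ and $A$ are constants. Equation (12) holds by the same argument as before, and
$$\rho(\pi,\theta)=\frac W2+\frac{W\lambda}{2n}\,\mathbb E_{\pi,\theta}\big[y^{\mathsf T}\theta^{b'}\big].$$

**Completeness.** A satisfying labeling gives a policy with $b'=b$ always. The expectation above then equals $\sum_{i\le n}\sum_bw_b(\theta_i^b)^2$, where $w_b$ is the probability of label $b$ and does not depend on $\theta$. This is a sum of $n$ independent variables in $[0,1]$ with mean $1/3$. As in (11), the optimal percentile is at least $W/2+W\lambda/12$.

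**Soundness.** Fix a Markov policy $\pi$, and consider the joint distribution of $\tilde\theta$ and the trajectory. Let $\omega(\pi)=\Pr[b'=b]$.

The vector $y$ is uniform on $\{\pm1\}^n$ and independent of $(e,a)$. Consider the random labeling that independently labels each $u$ according to $\pi(\cdot\mid u)$ and each $v$ according to $2^{-n}\sum_y\pi(\cdot\mid v,y)$. Then $\omega(\pi)$ is the expected fraction of edges that this labeling satisfies. In particular, $\omega(\pi)$ is computable in polynomial time, and it is at most $1/48$ on negative instances.

Given the trajectory up to the choice of $b'$, the vector $\tilde\theta^{b'}$ is still uniform whenever $b'\ne b$. In that case, the conditional mean of $|y^{\mathsf T}\tilde\theta^{b'}|$ is at most $\sqrt{n/3}$. In every case, $|y^{\mathsf T}\tilde\theta^{b'}|\le n$. Thus, if $\omega(\pi)\le1/48$,
$$\mathbb E\big|\rho(\pi,\tilde\theta)-W/2\big|\le\frac{W\lambda}2\Big(\omega(\pi)+\frac1{\sqrt{3n}}\Big)\le\frac{W\lambda}{48},$$
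where we used $n\ge768$. Since $\delta<1/2$, Markov's inequality gives
$$\mathrm{VaR}_\delta[\rho(\pi,\tilde\theta)]\le W/2+W\lambda/24 .$$

By (12), $W\lambda/24\ge H^{3/2}\sigma_{\max}/24$. On a satisfiable instance, every Markov policy with loss below $H^{3/2}\sigma_{\max}/24$ must therefore have $\omega(\pi)>1/48$. On a negative instance, no Markov policy has $\omega(\pi)>1/48$. Finding a policy with such a loss and computing $\omega(\pi)$ thus decides Label Cover. ∎
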